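\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\SOC}[2]{\mathcal{L}^{#2}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inProd}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Ord}{\operatorname{Ord}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{Tangent lines and the isomorphisms of $p$-cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ito and Louren\c{c}o
that describes the linear isomorphisms between $p$-cones of dimension at least
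three. We look at the orders with which lines touch a cone at a boundary point.
Two expansions in one real variable show that these orders reveal both the
exponent $p$ and, for $p\neq 2$, the coordinate rays. The proof is
self-contained and is the same for $p<2$ and $p>2$. The automorphism group, the
non-homogeneity and the non-self-duality of the $p$-cones with $p\neq 2$ follow
as corollaries.
\end{abstract}

\section{Introduction}\label{sec:int}
In this work, we give an elementary proof of a rigidity theorem for the
$p$-cones
\[
\SOC{p}{n+1}=\{(t,x)\in\R\times\R^n \mid t\geq\norm{x}_p\},
\qquad 1\leq p\leq\infty,\quad n\geq 2.
\]
The theorem is due to Ito and Louren\c{c}o \cite[Theorem~11]{IL19} and makes
two assertions. Cones with different exponents are never linearly isomorphic,
apart from the pair $\SOC{1}{3}$, $\SOC{\infty}{3}$. For $p\neq 2$, the only
automorphisms of $\SOC{p}{n+1}$ are the matrices
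\begin{equation}\label{eq:format}
\alpha\begin{pmatrix}1&0\\0&P\end{pmatrix}
\end{equation}
with $\alpha>0$ and $P$ a generalized permutation matrix, i.e., a permutation
matrix with arbitrary signs on its nonzero entries.

The subject goes back to Gowda and Trott \cite{GT14}, who found the
automorphisms for $p=1,\infty$ and asked about the homogeneity of the remaining
cones. That question was answered in \cite{IL17} by means of $T$-algebras. The
proof of the full theorem in \cite{IL19} reduces by duality to exponents in
$(1,2)$ and tracks the points where the boundary fails to be $C^2$. It uses
embedded submanifolds, the Gauss map, a lemma on hypersurfaces contained in a
union of hyperplanes, and an induction on $n$.

The work closest to ours is the second proof given by Lindstrom, Louren\c{c}o
and Pong \cite[Section~5.2]{LLP25}. They attach to each extreme ray the best
exponent in a H\"olderian error bound between the cone and a supporting
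hyperplane, and they use the fact that isomorphisms preserve it; see also
\cite{LLLP24} for power cones. We take from them the idea of distinguishing
boundary rays by an exponent. Their deduction is brief, but it rests on the
main results of \cite{LLP25}: error bounds that hold uniformly over bounded
parts of the hyperplane, and a theory of facial residual functions which shows
that these bounds are optimal. Both \cite{IL19} and \cite{LLP25} quote
\cite{GT14} to arrive at \eqref{eq:format}.

Here is the idea of our proof. Let $1<p<\infty$, and let $E$ be the set of
boundary points $(t,x)$ for which $x$ has exactly one nonzero coordinate. At a
point of $E$, every tangent line other than the one through the origin touches
the cone to order $p$. At any other nonzero boundary point, \emph{some} tangent
line touches it to order $2$. So, if $p\neq 2$, an isomorphism onto
$\SOC{q}{n+1}$ has to send $E$ into $E$, and then $p=q$. One inner product
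computation turns the inclusion into \eqref{eq:format}.

Order of contact is a classical notion, and comparing $s^p$ with $s^2$ along a
line is a familiar device in the study of $\ell_p$ spaces. What shortens the
argument is that we keep the \emph{set} of orders of the individual lines,
instead of the worst exponent over a hyperplane. No estimate then has to be
uniform in the direction, there is no optimality to prove, and outside $E$ a
single line suffices. This set also detects $E$ on both sides of $p=2$, whereas
for $p>2$ the worst exponent is the same at all rays that have a zero
coordinate. We use no result of the papers above, and the theorem of Gowda and
Trott is reproved along the way.

The paper has three more sections. Section~\ref{sec:prel} fixes notation and
contains the linear algebra. Section~\ref{sec:contact} defines the orders of
contact and checks their invariance. Section~\ref{sec:main} computes them and
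proves the theorem and its corollaries.

\section{Preliminaries}\label{sec:prel}
Throughout, $n\geq 2$. We write $e_0,e_1,\ldots,e_n$ for the standard basis of
$\R^{n+1}=\R\times\R^n$, so that $e_0=(1,0)$, and $\inProd{\cdot}{\cdot}$ for
the Euclidean inner product. An \emph{isomorphism} from a closed convex cone
$\K\subseteq\R^{n+1}$ to another one $\K'$ is a matrix $A\in GL_{n+1}(\R)$ with
$A\K=\K'$. It maps boundary onto boundary and extreme rays onto extreme rays.
The isomorphisms from $\K$ to itself form the group $\Aut(\K)$, and $\K$ is
\emph{homogeneous} when its interior is a single orbit of this group.

\subsection{On self-duality}\label{sec:dual}
Let $\K^*=\{y\mid\inProd{z}{y}\geq 0\text{ for all }z\in\K\}$ be the Euclidean
dual of $\K$. For invertible $A$ we have $(A\K)^*=A^{-T}\K^*$. Any inner
product can be written as $\inProd{z}{Ay}$ with $A$ symmetric positive
definite, and the dual of $\K$ for that inner product is $A^{-1}\K^*$. Thus
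$\K$ is \emph{self-dual} for some inner product exactly when $A\K=\K^*$ for
some such $A$, as noted in \cite[Proposition~1]{IL19}.

\subsection{$p$-cones}\label{sec:pcon}
By H\"older's inequality, $(\SOC{p}{n+1})^*=\SOC{p^*}{n+1}$, where
$1/p+1/p^*=1$. The extreme rays of $\SOC{p}{n+1}$ are generated by the vectors
$(1,x)$ with $x$ an extreme point of the unit ball of $\norm{\cdot}_p$. There
are $2n$ of them for $p=1$, there are $2^n$ for $p=\infty$, and there are
infinitely many for $1<p<\infty$, by strict convexity. Put
\[
U=\{\pm e_1,\ldots,\pm e_n\},\qquad
E=\{\lambda(e_0+u)\mid\lambda>0,\ u\in U\}.
\]
The set $E$ lies in the boundary of every $p$-cone, and it consists of the
nonzero points on the extreme rays of $\SOC{1}{n+1}$.

Let $G$ be the group of the matrices \eqref{eq:format}. It is closed under
transposition, and its elements preserve $E$ and every $\SOC{p}{n+1}$. The next
statement is a form of \cite[Theorem~7]{GT14}, which we prove directly.

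\begin{proposition}\label{prop:E}
If $A\in GL_{n+1}(\R)$ and $AE\subseteq E$, then $A\in G$. In particular,
$\Aut(\SOC{1}{n+1})=G$.
\end{proposition}
\begin{proof}
For $i=1,\ldots,n$, write
\begin{equation}\label{eq:rays}
A(e_0+e_i)=a_i(e_0+u_i),\qquad A(e_0-e_i)=b_i(e_0+w_i),
\end{equation}
with $a_i,b_i>0$ and $u_i,w_i\in U$. The vectors $u_1,w_1,\ldots,u_n,w_n$ are
distinct, because $A$ sends distinct rays to distinct rays. The two equations
add up to $2Ae_0$, so neither $2\alpha:=a_i+b_i$ nor $y:=a_iu_i+b_iw_i$ depends
on $i$. Distinct elements of $U$ have nonpositive inner product, whence
\[
\inProd{y}{y}=\inProd{a_1u_1+b_1w_1}{a_2u_2+b_2w_2}\leq 0.
\]
So $y=0$, which forces $a_i=b_i=\alpha$ and $w_i=-u_i$. Now \eqref{eq:rays}
gives $Ae_0=\alpha e_0$ and $Ae_i=\alpha u_i$. As $A$ is invertible, $A\in G$.
The last assertion holds because an automorphism of $\SOC{1}{n+1}$ permutes its
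extreme rays.
\end{proof}

\section{Lines and orders of contact}\label{sec:contact}
To measure how far $z=(t,x)$ is from $\SOC{p}{n+1}$, we use
\[
d_p(z)=\max\{\norm{x}_p-t,\,0\},
\]
which is the least $\delta\geq 0$ with $z+\delta e_0\in\SOC{p}{n+1}$. The
notation $f(s)\asymp s^r$ means that $f(s)/s^r$ stays between two positive
constants for all small $s>0$. For a given $f$, this holds for at most one $r$.

\begin{definition}
For a boundary point $z$ of $\SOC{p}{n+1}$, the set of orders of contact at $z$
is
\[
\Ord_p(z)=\{r\in(1,\infty)\mid d_p(z+sv)\asymp s^r
\text{ for some }v\in\R^{n+1}\}.
\]
\end{definition}

\begin{proposition}\label{prop:inv}
If $A$ is an isomorphism from $\SOC{p}{n+1}$ to $\SOC{q}{n+1}$, then
$\Ord_q(Az)=\Ord_p(z)$ for every boundary point $z$ of $\SOC{p}{n+1}$.
\end{proposition}
\begin{proof}
Take $c>0$ so large that $ce_0-Ae_0\in\SOC{q}{n+1}$. For every $w\in\R^{n+1}$,
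\[
Aw+c\,d_p(w)e_0=A\bigl(w+d_p(w)e_0\bigr)+d_p(w)(ce_0-Ae_0)\in\SOC{q}{n+1},
\]
so $d_q(Aw)\leq c\,d_p(w)$. The same argument for $A^{-1}$ gives
$d_p(w)\leq c'd_q(Aw)$ for some $c'>0$. Hence $d_p(z+sv)\asymp s^r$ if and only
if $d_q(Az+sAv)\asymp s^r$.
\end{proof}

\section{Main results}\label{sec:main}
All the calculus we need is in the following lemma.

\begin{lemma}\label{lem:ord}
Let $1<p<\infty$ and let $z$ be a nonzero boundary point of $\SOC{p}{n+1}$.
\begin{enumerate}
\item[(i)] If $z\in E$, then $\Ord_p(z)=\{p\}$.
\item[(ii)] If $z\notin E$, then $2\in\Ord_p(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:inv}, we are free to move $z$ by an element of $G$.

$(i)$ We may assume that $z=e_0+e_1$. Let $v=(\tau,h)$ and
$b=|h_2|^p+\cdots+|h_n|^p$. For small $s>0$, the number $d_p(z+sv)$ is the
positive part of
\[
\bigl((1+sh_1)^p+bs^p\bigr)^{1/p}-(1+s\tau)
=(h_1-\tau)s+b\Bigl(\frac1p+o(1)\Bigr)s^p.
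\]
The equality is the mean value theorem for $\xi\mapsto\xi^{1/p}$ between
$(1+sh_1)^p$ and $(1+sh_1)^p+bs^p$, both of which tend to $1$. If $h_1>\tau$,
then $d_p(z+sv)\asymp s$. If $h_1=\tau$ and $b>0$, as happens for $v=e_2$, then
$d_p(z+sv)\asymp s^p$. In the remaining cases $d_p(z+sv)=0$ for small $s>0$.

$(ii)$ We may assume that $z=(1,x)$ with $\norm{x}_p=1$ and $x_1,x_2>0$. Let
$v=(0,h)$, where $h=(x_2^{p-1},-x_1^{p-1},0,\ldots,0)$. Only two positive
coordinates vary along $x+sh$, so $f(s)=\norm{x+sh}_p^p$ is smooth near $0$. We
have $f(0)=1$ and
\[
f'(0)=p(x_1^{p-1}h_1+x_2^{p-1}h_2)=0,\qquad
f''(0)=p(p-1)(x_1^{p-2}h_1^2+x_2^{p-2}h_2^2)>0.
\]
Therefore $f(s)^{1/p}-1=f''(0)s^2/(2p)+o(s^2)$, and $d_p(z+sv)\asymp s^2$.
\end{proof}

We can now prove the theorem of Ito and Louren\c{c}o.

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty]$ and $n\geq 2$, with $\{p,q\}\neq\{1,\infty\}$ if $n=2$.
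If $A\in GL_{n+1}(\R)$ satisfies
\[
A\SOC{p}{n+1}=\SOC{q}{n+1},
\]
then $p=q$. If also $p\neq 2$, then $A\in G=\Aut(\SOC{1}{n+1})$.
\end{theorem}
\begin{proof}
We separate the polyhedral cones from the others, as in \cite{IL19}.

\fbox{I}~
Suppose that $p$ or $q$ belongs to $\{1,\infty\}$. The two cones have equally
many extreme rays, and $2n<2^n$ for $n\geq 3$, so the count in
Section~\ref{sec:pcon} gives $p=q$. If $p=1$, then $A\in G$ by
Proposition~\ref{prop:E}. If $p=\infty$, taking duals gives
$A^{-T}\in\Aut(\SOC{1}{n+1})=G$, and again $A\in G$.

\fbox{II}~
Suppose that $p,q\in(1,\infty)$. There is nothing to prove if $p=q=2$.
Otherwise, replacing $(p,q,A)$ by $(q,p,A^{-1})$ if necessary, we may assume
that $p\neq 2$. Let $z\in E$. Then $Az$ is a nonzero boundary point of
$\SOC{q}{n+1}$, and Proposition~\ref{prop:inv} and Lemma~\ref{lem:ord}~$(i)$
give
\[
\Ord_q(Az)=\Ord_p(z)=\{p\}.
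\]
This set does not contain $2$, so $Az\in E$ by Lemma~\ref{lem:ord}~$(ii)$. But
then $\Ord_q(Az)=\{q\}$ by Lemma~\ref{lem:ord}~$(i)$, and $p=q$. We have also
shown that $AE\subseteq E$, so $A\in G$ by Proposition~\ref{prop:E}.
\end{proof}

For completeness, we derive the three consequences drawn in \cite{IL19}, in
essentially the same way. The first is the case $p=q$ of the theorem.

\begin{corollary}\label{cor:aut}
If $p\in[1,\infty]\setminus\{2\}$ and $n\geq 2$, then $\Aut(\SOC{p}{n+1})$
consists exactly of the matrices \eqref{eq:format}.
\end{corollary}

\begin{corollary}\label{cor:hom}
If $p\in[1,\infty]\setminus\{2\}$ and $n\geq 2$, then $\SOC{p}{n+1}$ is not
homogeneous.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:aut}, the orbit of the interior point $e_0$ is
$\{\alpha e_0\mid\alpha>0\}$. It misses the interior point $2e_0+e_1$.
\end{proof}

\begin{corollary}\label{cor:selfdual}
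If $p\in[1,\infty]\setminus\{2\}$ and $n\geq 2$, then no inner product makes
$\SOC{p}{n+1}$ self-dual.
\end{corollary}
\begin{proof}
Otherwise, by Section~\ref{sec:dual}, some symmetric positive definite $A$ maps
$\SOC{p}{n+1}$ onto $\SOC{p^*}{n+1}$. Since $p\neq p^*$,
Theorem~\ref{thm:main} leaves only the case $n=2$, $\{p,p^*\}=\{1,\infty\}$.
Passing to $A^{-1}$ if necessary, we have $A\SOC{1}{3}=\SOC{\infty}{3}$. The
map
\[
B(t,x_1,x_2)=(t,\,x_1-x_2,\,x_1+x_2)
\]
also sends $\SOC{1}{3}$ onto $\SOC{\infty}{3}$, because
$\max\{|x_1-x_2|,|x_1+x_2|\}=|x_1|+|x_2|$. Thus $B^{-1}A$ has the form
\eqref{eq:format}, and all four entries of the lower right $2\times 2$ block of
$A$ are $\pm\alpha$. This block is symmetric, so its determinant is
$\pm\alpha^2-\alpha^2\leq 0$. That is impossible for a positive definite $A$.
\end{proof}

\end{document}
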